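# The law of the iterated logarithm for the weighted multivariate empirical process of an arbitrary continuous distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** The exact constant in the law of the iterated logarithm for the weighted empirical process is determined for i.i.d. random vectors with an arbitrary continuous distribution function. It has the same form as for the uniform distribution, with the dimension replaced by an explicit moment index. When this index is infinite, an exact law holds with another explicit norming. The same results are proved for half-spaces, under every distribution that gives probability zero to hyperplanes.

**Keywords:** exponential probability inequalities, Kendall's distribution, laws of the iterated logarithm, random polytopes, weighted empirical processes.

## 1. Introduction and main results

Consider independent random vectors $X_1,X_2,\dots$ in $\mathbb R^d$, with $d\in\mathbb N$ fixed, having common law $P$ and distribution function $F$. Write $P_n$ for the empirical measure of the first $n$ of them. Throughout, one of the following two situations is assumed.

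(I) $\mathcal C$ is the class of orthants $(-\infty,t]$, $t\in[-\infty,\infty]^d$, and $F$ is continuous.

(II) $\mathcal C$ consists of the closed half-spaces, $\emptyset$ and $\mathbb R^d$, and every hyperplane has probability zero.

For $\nu\in[0,\frac12]$, $c\in(0,\infty)$ and a norming function $L$, put $a_n=cL(n)/n$ and

$$Z_n=\sup_{C\in\mathcal C,\ P(C)\ge a_n}\frac{n^\nu|P_n(C)-P(C)|}{L(n)^\nu P(C)^{1-\nu}}.\tag{1.1}$$

Let $h(y)=y\log y-y+1$ for $y\ge0$. Denote by $\beta_\sigma$ the root in $(1,\infty)$ of $h(\beta)=1/\sigma$, and set $\beta_0=\infty$, $\beta_\infty=1$.

For orthants, $P$ uniform on $[0,1]^d$ and $L(n)=\log\log n$, Einmahl (1987) proved that

$$\limsup_{n\to\infty}Z_n=\max\left(c^\nu(\beta_{c/d}-1),\ (2(d+1))^{1/2}1_{\{1/2\}}(\nu)\right)\quad\text{a.s.}\tag{1.2}$$

This contains results of Csáki (1977), Wellner (1978) and Alexander (see Alexander (1987)). For $d=1$ the probability integral transform carries (1.2) over to every continuous $F$. For $d\ge2$ it covers only independent components.

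For general $P$, Alexander (1987) gave upper bounds for Vapnik–Chervonenkis classes in terms of a capacity function. His lower bounds require the class to be full, that is, to contain about as many almost disjoint sets as its capacity allows. Giné and Koltchinskii (2006) extended much of this theory to classes of functions, with unspecified constants. For half-spaces, Bárány et al. (2020) compared the convex hull of a sample from an arbitrary law with its floating bodies, up to a logarithmic factor.

We show that (1.2) holds in situations (I) and (II) without any further assumption, once $d$ is replaced by a suitable index. Put $k=\max(1,\lfloor d/2\rfloor)$ and

$$W=\inf\{P(C):C\in\mathcal C,\ X_1,\dots,X_k\in C\}.\tag{1.3}$$

In situation (I), $W=F(X_1\vee\dots\vee X_k)$, with the maximum taken componentwise. For $d\le3$, $W$ is Kendall's variable $F(X_1)$ in situation (I) and the half-space depth of $X_1$ in situation (II). Define

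$$\kappa=\inf\left\{\lambda>0:E\,W^{-k}(\log(e/W))^{-\lambda}<\infty\right\},\tag{1.4}$$

where the integrand is infinite at $W=0$ and $\inf\emptyset=\infty$.

**Theorem 1.1.** *Assume (I) or (II), and let $L(n)=\log\log n$. Then $1\le\kappa\le\infty$, and for all $\nu\in[0,\frac12]$ and $c\in(0,\infty)$,*

$$\limsup_{n\to\infty}Z_n=\max\left(c^\nu(\beta_{c/\kappa}-1),\ (2(\kappa+1))^{1/2}1_{\{1/2\}}(\nu)\right)\quad a.s.\tag{1.5}$$

If $\kappa=\infty$, a larger norming is needed. Call $L:[1,\infty)\to[1,\infty)$ *admissible* if it is nondecreasing, $L(2x)-L(x)$ is bounded, and $L(x)/\log\log x\to\infty$. Put

$$N(a)=a^{-k}\Pr(W<a)\quad(0<a<1),\qquad N(a)=1\quad(a\ge1),$$

and, with $N_j=N(2^{-j})$ and $L_j=L(2^j)$,

$$\kappa_L=\inf\Big\{\lambda>0:\sum_jN_je^{-\lambda L_j}<\infty\Big\}.\tag{1.6}$$

For $L=\log\log$, Fubini's theorem shows that (1.6) gives $\kappa$.

**Theorem 1.2.** *Assume (I) or (II). For every admissible $L$ and all $\nu\in[0,\frac12]$, $c\in(0,\infty)$,*

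$$\limsup_{n\to\infty}Z_n=c^\nu(\beta_{c/\kappa_L}-1)\quad a.s.\tag{1.7}$$

*If $\kappa=\infty$, there is an admissible $L$ with $\kappa_L=1$. For large $j$ it is given by*

$$L(x)=\log j\,\max_{2\le i\le j}\frac{\log N_i}{\log i},\qquad 2^j\le x<2^{j+1}.\tag{1.8}$$

In the corollaries, (I) or (II) holds and $L$ is either $\log\log$ or admissible. Let $\beta^-_\sigma$ be the smallest $y\ge0$ with $h(y)\le1/\sigma$.

**Corollary 1.1.** *Almost surely,*

$$\limsup_{n\to\infty}\sup_{P(C)\ge a_n}\frac{P_n(C)}{P(C)}=\beta_{c/\kappa_L},\qquad\liminf_{n\to\infty}\inf_{P(C)\ge a_n}\frac{P_n(C)}{P(C)}=\beta^-_{c/\kappa_L}.$$

**Corollary 1.2.** *Let $M_n=\sup\{P(C):C\in\mathcal C,\ P_n(C)=0\}$. Then $\limsup_n nM_n/L(n)=\kappa_L$ a.s.*

For maximal spacings of uniform samples, see Deheuvels et al. (1988).

**Corollary 1.3.** *In situation (II), let $\Phi(n)$ be the expected number of facets of the convex hull of $X_1,\dots,X_n$. Then $N_j$ may be replaced by $\Phi(2^j)$ in (1.6).*

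The order of $\Phi(n)$ is $(\log n)^{(d-1)/2}$ for a nondegenerate normal law and $n^{(d-1)/(d+1)}$ for the uniform law on a ball (Raynaud (1970)). It is $(\log n)^{d-1}$ for the uniform law on a polytope (Reitzner (2005)). These three cases therefore have $\kappa=(d+1)/2$, $\kappa_{\log}=(d-1)/(d+1)$ and $\kappa=d$, respectively.

**Remarks.** (a) For orthants and independent components, $W^k$ is a product of $d$ independent uniform variables. Hence $\kappa=d$, and (1.5) becomes (1.2).

(b) Every $\kappa\in[1,\infty)$ occurs already for orthants in the plane. An Archimedean copula with smooth generator $\varphi$ has $N(a)=1-\varphi(a)/(a\varphi'(a))$; see Genest and Rivest (1993). With $y=\log(1/a)$, the generator $\exp((1+y)^\gamma)-e$, $0<\gamma\le1$, gives $\kappa=2-\gamma$. The generator $1-(1+y/(1+\gamma))^{-\gamma}$, $\gamma>0$, gives $\kappa=2+\gamma$.

(c) Rectangles are covered too, since the map $x\mapsto(x,-x)$ turns them into orthants.

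(d) The number $k$ in (1.3) cannot be reduced. Take $d=2k$, and let $U$ and $I$ be independent and uniform on $(0,1)$ and $\{1,\dots,k\}$. Let components $2I-1$ and $2I$ equal $1+U$ and $2-U$, and let all others equal $U$. For orthants $\Pr(W=0)>0$, so $\kappa_{\log}=k$. With fewer points in (1.3), the index would be at most $k-1$.

Example (d) also shows the main difficulty. There are of the order of $a^{-k}$ essentially different orthants of probability $a$, but at most $1/a$ disjoint ones. So the usual lower bound through disjoint cells is not sharp when $k\ge2$. For overlapping sets, on the other hand, a union bound need not be sharp; compare Bolthausen and Kistler (2006). Inequality 2.2 resolves this by showing that small orthants and half-spaces can always be enlarged so that their overlaps do no harm.

## 2. Inequalities

We write $\xi_n=n(P_n-P)$. The letter $K$ denotes constants depending only on $d$ and on parameters declared fixed. Our classes are semialgebraic, and their members are pointwise limits of members with rational parameters, so measurability causes no difficulty.

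We need four known facts. The first three hold for every probability measure $P$.

(F1) Let $B$ be a Borel set and $0<\eta<1$. Every subclass of $\mathcal C$ contains an $\eta P(B)$-net for the distance $P(B\cap(C\triangle C'))$ with at most $(K/\eta)^K$ members (Dudley (1978)).

(F2) $E\max_{i\le n}\sup_{C\in\mathcal C}|\xi_i(B\cap C)|\le K(nP(B))^{1/2}$. See van der Vaart and Wellner (1996, Theorem 2.14.1), and use symmetrization and Lévy's inequality.

(F3) For $0<\eta<1$ there is a set of at most $K\eta^{-2}$ points that meets every wedge $\{\ell\ell'<0\}$ of probability at least $\eta$, where $\ell,\ell'$ are affine functions (Haussler and Welzl (1987)).

(F4) Let $Z=\sup_f|\sum_if(Y_i)|$, where the $Y_i$ are independent, $f$ runs through a countable class, $|f|\le2$ and $Ef(Y_i)=0$. If $v\ge EZ+\sup_f\sum_iEf(Y_i)^2$, then for $x>0$

$$\Pr(Z\ge EZ+x)\le K\exp\left(-K^{-1}x\log(1+x/v)\right).$$

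This is due to Talagrand (1996); see also Giné and Koltchinskii (2006, (2.1) and (2.2)).

Define $W_j$ as in (1.3) with $j$ points, and put $W_0=0$. A member of $\mathcal C$ with probability less than $a<1$ can be enlarged until its probability is arbitrarily close to $a$. This gives the first of the following inequalities, and the second is obvious:

$$a^{-j}\Pr(W_j<a)\le N(a)\quad(0\le j\le k),\qquad N(b)\le(a/b)^kN(a)\quad(b\le a).\tag{2.1}$$

In particular $N\ge1$, so that $\kappa\ge1$.

In situation (II) we use the following way of moving a half-space. Let $z=(z_1,\dots,z_j)$, $0\le j\le d$, be affinely independent. Among the nonzero affine functions vanishing at these points, choose $\ell_z$, measurably in $z$, so that $C_z=\{\ell_z\ge0\}$ has minimal probability. Let $\ell$ be any such function with $P(\ell\ge0)<\frac12$. If $j=d$, then $\{\ell\ge0\}=C_z$. If $j<d$, the *sweep* from $\ell$ about $z$ is the path

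$$\ell^u=\ell\cos u-\ell_z\sin u,\qquad0\le u<\pi/2.$$

There is one exception. If $\ell$ is proportional to $\ell_z$, so that $\{\ell\ge0\}=C_z$, we replace $\ell_z$ in this formula by an affine function that vanishes on $z$ and is linearly independent of $\ell$, and we let $0\le u<\pi$.

In both cases $\{\ell^u\ge0\}$ moves continuously in $L_1(P)$, its probability tends to a limit of at least $\frac12$, and

$$\{\ell\ge0\}\setminus\{\ell^u\ge0\}\subset C_z.\tag{2.2}$$

Also, a point $y$ with $\ell(y)\ne0=\ell^u(y)$ is affinely independent of $z$.

Put $a_0=1/(8(d+2))$. Our first lemma is a fractional version of the shallow cuttings of Matoušek (1992). The count in its proof combines arguments of Clarkson and Shor (1989) and Seidel (1995) with a lifting used by Bayer, Peeva and Sturmfels (1998).

**Lemma 2.1.** *For $a\le a_0$ there is a measure $w$, of total mass at most $KN((d+2)a)$, on a family of sets $B$ with $P(B)\le(d+1)^2a$, such that*

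$$w\{B:B\supset C\}\ge1\qquad\text{for all }C\in\mathcal C\text{ with }P(C)\le a.\tag{2.3}$$

**Proof.** In situation (I), let $I\subset\{1,\dots,d\}$ and $z=(z_j)_{j\in I}$. Let $B(I,z)$ be the orthant whose corner has component $z_{jj}$ for $j\in I$ and $\infty$ for $j\notin I$. Call $(I,z)$ a *basis* if this orthant contains every $z_j$ and has probability at most $(d+1)a$. On the bases with index set $I$, let $w$ be $a^{-|I|}P^{\otimes I}$.

Given $C=(-\infty,t]$, modify $t_1,\dots,t_d$ in turn. If raising $t_j$ to $\infty$ adds probability at most $a$, do so. Otherwise consider the slab of probability exactly $a$ that is added by a suitable increase of $t_j$. Draw $z_j$ from $P$ conditioned on this slab, and raise $t_j$ to $z_{jj}$. The outcome is a random basis with $B(I,z)\supset C$, and its law is dominated by $w$. This proves (2.3).

In situation (II), call an affinely independent $d$-tuple $z$ a *basis* if $P(C_z)\le(d+1)a$. Put $B(z)=\bigcup_{j=0}^dC_{(z_1,\dots,z_j)}$, and let $w$ be $a^{-d}P^{\otimes d}$ on the bases with $P(B(z))\le(d+1)^2a$.

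Start from $C$ and the empty tuple. Follow the sweep up to the first time at which the added set has probability $a$, and draw a point from $P$ conditioned on that set. Append the point to the tuple, return to the time at which the boundary passed through it, and start the next sweep. Each of the $d$ steps adds probability at most $a$. By (2.2) the outcome satisfies $B(z)\supset C$, and its law is dominated by $w$. So (2.3) holds again.

Let $w_0$ be the total measure of all bases, in situation (II) without the restriction on $P(B(z))$. It remains to bound $w_0$. Take a sample of size $n=\lceil1/a\rceil+d$. Call a basis formed from sample points *empty* if $B(I,z)$, respectively $C_z$, contains no other sample point. The expected number of empty bases is at least

$$w_0(1-(d+1)a)^n\ge w_0/K.$$

Almost surely, every empty basis gives a simple vertex of a polyhedron in a $d$-dimensional space. The polyhedron has one constraint for each sample point, and the points of the basis are exactly those whose constraints are active. In situation (II) this is clear for

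$$\Big\{\ell:\ \ell(X_i)\le0\text{ for all }i\le n,\ \sum_i\ell(X_i)=-1\Big\}.$$

In situation (I), let $y_i$ have components $\theta^{r_{ij}}$, where $r_{ij}$ is the rank of $X_{ij}$ among the $j$-th components and $\theta$ is large. Use

$$\{u\in\mathbb R^d:u\ge0,\ \langle u,y_i\rangle\ge1\text{ for all }i\le n\}.$$

If $z_j=X_{i(j)}$, solve $\langle u,y_{i(j)}\rangle=1$ for $j\in I$ and $u_j=0$ for $j\notin I$. After rescaling its columns, the matrix of this system on $I$ tends to the identity as $\theta\to\infty$. Thus $u_j=(1+o(1))/y_{i(j),j}>0$ for $j\in I$. Every other sample point exceeds the corner in a component belonging to $I$, so its constraint is strict.

Choose a linear functional that is constant on no edge. At a simple vertex, at least $\lceil d/2\rceil$ edges all ascend or all descend. The vertex is the unique minimizer or maximizer on the face spanned by these edges. It is therefore determined by a sign and at most $\lfloor d/2\rfloor$ of its active constraints. The sample points involved lie in a member of $\mathcal C$ of probability less than $(d+2)a$. Since each vertex comes from at most $K$ bases, (2.1) gives

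$$w_0\le K\sum_{j\le d/2}n^j\Pr(W_j<(d+2)a)\le KN((d+2)a).\qquad\square\tag{2.4}$$

The second lemma says that a small member of $\mathcal C$ can be enlarged while almost avoiding a prescribed set $S$, unless it lies in one exceptional set of polynomial size.

**Lemma 2.2.** *There is $D=D(d)\geq 1$ with the following property. Let $0<\zeta\le\eta\le a\le a_0$, let $S$ be a Borel set, and let $R\ge2$ satisfy $\max(a,P(S))\le R\zeta$. Then there is a set $S'$ with $P(S')\le R^D\zeta$ such that, for every $C\in\mathcal C$ with $P(C)\le a$ and $C\not\subset S'$, some $C'\in\mathcal C$ satisfies*

$$P(C'\setminus C)=\eta,\quad P(S\cap(C'\setminus C))\le\zeta,\quad P(C\setminus C')\le\zeta,\quad C\setminus C'\subset S'.\tag{2.5}$$

**Proof.** In situation (I), cut each axis at no more than $dR+1$ points, one of them $\infty$, so that each resulting slab meets $S$ in probability at most $\zeta/d$. Let $S'$ be the union of the orthants of probability at most $2a$ whose corners lie on this grid. Then $P(S')\le2a(dR+1)^d$.

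If $C\not\subset S'$, rounding the corner of $C$ up to the grid gives an orthant of probability more than $2a$. The added set meets $S$ in probability at most $\zeta$. By continuity, an intermediate orthant satisfies (2.5).

In situation (II), we build a tree of tuples whose root is the empty tuple. Let $z$ be a node of length less than $d$ with $P(C_z)\le2a$. By (F3) there is a set $Y_z$ of at most $KR^2$ points that meets every wedge whose intersection with $S\cup C_z$ has probability at least $\zeta/d$. The children of $z$ are the affinely independent tuples $(z,y)$, $y\in Y_z$. Let $S'$ be the union of the $C_z$ over all nodes with $P(C_z)\le2a$. Then $P(S')\le KaR^{2d}$.

Start from $C$ at the root. At a node $z$, follow the sweep from the current function $\ell$ until $\ell^u$ first vanishes at some $y\in Y_z$ with $\ell(y)\ne0$. Then pass to $(z,y)$. Stop altogether as soon as the current half-space $C'$ satisfies $P(C'\setminus C)=\eta$.

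Until we stop, the current half-space has probability at most $2a$. Hence so has $C_z$, and no sweep runs to its end. During a sweep the wedge $\{\ell\ell^u<0\}$ misses $Y_z$, so it meets $S\cup C_z$ in probability less than $\zeta/d$. By (2.2), every point lost belongs to $C_z\subset S'$. Therefore (2.5) holds if we stop. Otherwise we reach a node of length $d$, where the current half-space is $C_z$, and then $C\subset S'$. $\square$

Our upper bounds are expressed through

$$T_n(C)=nP(C)\,h\big(P_n(C)/P(C)\big).$$

Chernoff's bound gives $\Pr(T_n(C)\ge u)\le2e^{-u}$.

**Inequality 2.1.** *Fix $c,\lambda,\varepsilon>0$. If $L\ge1$, $0<a\le1$ and $r\in\mathbb N$ satisfy $ra\ge cL$, then*

$$\Pr\Big(\max_{r\le n\le2r}\ \sup_{a/2<P(C)\le a}T_n(C)>(\lambda+\varepsilon)L\Big)\le KN((d+2)a)e^{-\lambda L}.\tag{2.6}$$

**Proof.** We may assume that $L$ is large. It suffices to obtain the bound $Ke^{-\lambda L}$ when $C$ is restricted to subsets of a fixed $B$ with $P(B)\le Ka$. Indeed, for $a\le a_0$ we then integrate with respect to $w$ and use (2.3), and for $a>a_0$ we take $B=\mathbb R^d$.

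Fix small $\rho,\eta>0$. By (F1), we can select a bounded number of the pairs $(n,C)$ under consideration so that every pair has a selected pair $(n',C')$ with $|n-n'|\le\eta r$ and $P(C\triangle C')\le\eta a$. Outside an event of probability $Ke^{-\lambda L}$, all selected pairs satisfy $T_{n'}(C')\le\lambda L$.

The differences $\xi_n(C)-\xi_{n'}(C')$ have variance at most $3\eta ra$. By (F2), the supremum of their absolute values has mean at most $K(ra)^{1/2}$. Apply (F4) to $Y_i=(i,X_i)$ with $v=4\eta ra$ and $x=\rho(raL)^{1/2}$. By concavity of the logarithm,

$$x\log(1+x/v)\ge\rho c^{1/2}L\log\left(1+\frac{\rho}{4\eta c^{1/2}}\right).$$

So, if $\eta$ is small in terms of $\rho$, all these differences are at most $2\rho(raL)^{1/2}$ in absolute value, outside an event of probability $Ke^{-\lambda L}$.

Finally, $T_n(C)/L=u^2g(us)$, where

$$g(x)=\frac{h(1+x)}{x^2},\qquad u=\frac{\xi_n(C)}{(nP(C)L)^{1/2}},\qquad s=\Big(\frac L{nP(C)}\Big)^{1/2}.$$

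On $\{0\le s\le(2/c)^{1/2},\ us\ge-1\}$ this function of $(u,s)$ is continuous and has compact sublevel sets. Hence, for small $\rho$ and $\eta$, the preceding bounds imply $T_n(C)\le(\lambda+\varepsilon)L$. $\square$

The next inequality is the main step. It produces a spread family of sets, in an approximate form of the sense used by Alweiss et al. (2021). The splitting step of its proof is modelled on the spread approximations of Kupavskii and Zakharov (2024).

**Inequality 2.2.** *For $0<\varepsilon\le\frac1{10}$ there are $\delta>0$ and $H_0$, depending only on $d$ and $\varepsilon$, with the following property. Suppose that $H\ge H_0$, $a\le a_0/2$ and*

$$\log N(a/H^2)\ge(1+\varepsilon)^4H.$$

*Then there is a finitely supported probability measure $\mu$ on $\{C\in\mathcal C:a\le P(C)\le(1+\varepsilon)a\}$ such that, for every Borel set $A$ with $P(A)\le2a$, the overlap $q(C)=P(A\cap C)/a$ satisfies*

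$$\int_{\{q>H^{-3/2}\}}e^{Hq}\,d\mu\le e^{-\delta H}.\tag{2.7}$$

**Proof.** Put

$$m=P/a,\qquad\zeta=H^{-2},\qquad s=(1+\varepsilon)^2H,\qquad\sigma=\frac\varepsilon{2k(D+1)},\qquad J=\lceil e^{\sigma H}\rceil.$$

Fix an integer $r\ge2/(\varepsilon\sigma)$ and let $\eta=1/r$. All $o$-terms refer to $H\to\infty$ and depend only on $d$ and $\varepsilon$. The letter $A$ denotes an arbitrary Borel set with $m(A)\le2$.

The *weight* of a set $\Omega$ of $k$-tuples of points is $|\Omega|=m^{\otimes k}(\Omega)$. This measure is atomless. We write $E_\Omega$ and $\Pr_\Omega$ for averages with respect to normalized weight on $\Omega$.

We perform a random construction with stages $i=0,\dots,r+1$. At stage $i$ we have a set $\Omega$ of tuples, a measurable map $\omega\mapsto C_\omega\in\mathcal C$ on $\Omega$ with finitely many values, and sets $G,S^*\subset\mathbb R^d$, such that:

(a) $m(C_\omega)\ge i(\eta-\zeta)$ and $m(C_\omega\cup G)\le\zeta+i(\eta+\zeta)$;

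(b) all points of $\omega$ lie in $C_\omega\cup S^*$, and $m(S^*)\le e^{(D+1)\sigma H+o(H)}$;

(c) $\log|\Omega|\ge(1+\varepsilon)^4H-s\,m(G)-o(H)$;

(d) $E_\Omega\exp\big(s\,m(A\cap(C_\omega\setminus G))\big)\le e^{o(H)}$ for all $A$.

For large $H$, (a) gives $m(C_\omega\cup G)\le1+\varepsilon$, and then (c) gives

$$|\Omega|\ge e^{\varepsilon H}.\tag{2.8}$$

To begin, note that $\{W<\zeta a\}$ has weight $\zeta^kN(\zeta a)$ and is a countable union of sets $C^k$ with $m(C)<\zeta$. Let $\Omega$ be a finite subunion with at least half that weight, and let $C_\omega$ be the first of these sets $C$ with $\omega\in C^k$. With $G=S^*=\emptyset$, properties (a)–(d) hold at stage 0. The passage to the next stage has two steps.

*Enlargement.* We treat half of $\Omega$ in $J$ rounds, each dealing with tuples of total weight $|\Omega|/(2J)$. A treated tuple receives a new set $C'_\omega$, with increment $\Delta_\omega=C'_\omega\setminus C_\omega$ of $m$-measure $\eta$.

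At the start of a round, let $S$ be the set of points $y$ for which the previously treated tuples with $y\in\Delta_\omega$ have weight at least $|\Omega|/(2J)$. Then $m(S)\le J$. Apply Lemma 2.2 with $2a,\eta a,\zeta a$ in place of $a,\eta,\zeta$, and with $R=2J/\zeta$. It gives a set $S'$ with $m(S')\le e^{D\sigma H+o(H)}$, which we add to $S^*$. There are $J(r+1)$ rounds in the whole construction, so the bound in (b) is preserved.

By (b), an untreated tuple with $C_\omega\subset S'$ belongs to $(S^*)^k$. This set has weight at most $e^{\varepsilon H/2+o(H)}$, which is less than $|\Omega|/4$ by (2.8). Hence we can choose untreated tuples of weight $|\Omega|/(2J)$ with $C_\omega\not\subset S'$, and give them the sets $C'_\omega$ of Lemma 2.2. Since $C_\omega\setminus C'_\omega\subset S^*$, property (b) holds for $C'_\omega$.

Let $\Omega'$ be the set of treated tuples, so that $|\Omega'|=|\Omega|/2$. Remove from each increment the set $S$ of its round. This removes $m$-measure at most $\zeta$. Each point belongs to the remaining parts for at most a fraction $2/J$ of $\Omega'$. Markov's inequality therefore yields

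$$\Pr\nolimits_{\Omega'}\big(m(A\cap\Delta_\omega)>2\zeta\big)\le\frac4{J\zeta}.\tag{2.9}$$

As $s\eta/\varepsilon\le\frac34\sigma H$, it follows that $E_{\Omega'}\exp((s/\varepsilon)m(A\cap\Delta_\omega))\le2$ for large $H$. Now $C'_\omega\setminus G\subset(C_\omega\setminus G)\cup\Delta_\omega$. By (d) and Hölder's inequality with exponents $1+\varepsilon$ and $(1+\varepsilon)/\varepsilon$,

$$E_{\Omega'}\exp\big((1+\varepsilon)H\,m(A\cap(C'_\omega\setminus G))\big)\le e^{o(H)}.\tag{2.10}$$

*Splitting.* This step restores the larger coefficient $s$ required in (d). We remove pieces from $\Omega'$ as long as the remainder $\Omega^\circ$ has weight at least $|\Omega'|/2$.

For $\Gamma\subset\Omega^\circ$ of positive weight and a Borel set $B$ disjoint from $G$, put $z=\max_{\omega\in\Gamma}m(B\setminus C'_\omega)$ and

$$V(\Gamma,B)=\log|\Gamma|+s\,m(B)-4sz/\zeta.$$

Since $m(B)\le2+z$, the function $V$ is bounded above. Choose a pair whose value is at least $\sup V-1$ and at least $V(\Omega^\circ,\emptyset)=\log|\Omega^\circ|$. Then $4z/\zeta\le m(B)\le2+z$, and so

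$$z\le\zeta,\qquad|\Gamma|\ge\tfrac14|\Omega|e^{-s\,m(B)}.\tag{2.11}$$

Remove the piece $\Gamma$, and call $B$ its core. By (2.11) the process ends after finitely many removals.

We claim that (d) holds for $\Gamma$, $C'_\omega$ and $G\cup B$. Let $A'=A\setminus(G\cup B)$. By (F1), $\Gamma$ can be partitioned into $e^{o(H)}$ parts $\Gamma_l$, with associated sets $B_l\subset A'$, such that $m(B_l\triangle(A'\cap C'_\omega))\le\zeta^2$ on $\Gamma_l$. The inequality $V(\Gamma_l,B\cup B_l)\le V(\Gamma,B)+1$ gives

$$|\Gamma_l|e^{s\,m(B_l)}\le|\Gamma|e^{1+4s\zeta}.$$

Summing over $l$ proves the claim.

Select one piece at random, with probability proportional to its weight, and replace $\Omega,C_\omega,G$ by $\Gamma,C'_\omega,G\cup B$. Properties (a) and (c) follow from (2.5) and (2.11), so the next stage has been reached. The pieces cover at least half of $\Omega'$. Hence (2.10) and (2.11) show that the selected core satisfies

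$$E\big[\exp((1+\varepsilon)H\,m(A\cap B))\mid\text{earlier stages}\big]\le e^{o(H)}.\tag{2.12}$$

*Conclusion.* At stage $r+1$, draw $\omega$ from $\Omega$ according to weight, and let $\mu$ be the law of $C_\omega$. By (a), $1\le m(C_\omega)\le1+\varepsilon$ for large $H$. The final $G$ is the union of the selected cores. Thus (d) and (2.12), with successive conditioning, give

$$\int e^{(1+\varepsilon)Hq}\,d\mu\le e^{o(H)}.$$

The final set is also contained in the union of its initial set and its $r+1$ increments. Given the set $\Omega'$ of any stage, the final tuple has density at most $4^{r+1}$ with respect to $\Pr_{\Omega'}$. Since $(2r+3)\zeta<H^{-3/2}$ for large $H$, (2.9) gives

$$\mu\{q>H^{-3/2}\}\le e^{-\sigma H+o(H)}.$$

Hölder's inequality now yields (2.7) with $\delta=\varepsilon\sigma/2$. $\square$

For the lower bounds we use the likelihood ratios

$$\Lambda_C=\prod_{i=1}^n\frac{1+x1_C(X_i)}{1+xP(C)},\qquad x\ge-1.$$

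Suppose that $\Lambda'_{C'}$ is formed with $n'$ and $x'$, where $xx'\ge0$ and $P(C),P(C')\le\frac12$. Direct calculation gives

$$E\Lambda_C\Lambda'_{C'}\le\exp\big(4\min(n,n')\,xx'P(C\cap C')\big).\tag{2.13}$$

**Inequality 2.3.** *Fix $c>0$ and $0<\lambda_0<\lambda$. Let the numbers $(n,a,b,x,L)$ run through a sequence along which $L\to\infty$, $a\to0$ and*

$$na\ge cL,\qquad L^3b\le a\le L^5b,\qquad na\,h(1+x)\le\lambda_0L.$$

*Assume that $x\ge0$ throughout, or that $x\in[-1,0)$ is constant. Then there are finitely supported probability measures $\mu$ on $\{C\in\mathcal C:a\le P(C)\le2a\}$, and events $E_C$ on which, uniformly,*

$$\xi_n(C)=xnP(C)+o((naL)^{1/2}),\tag{2.14}$$

*such that $Y=\int\Lambda_C1_{E_C}\,d\mu(C)$ satisfies $EY\to1$ and, eventually,*

$$EY^2\le2\max\big(1,e^{\lambda L}/N(b)\big).\tag{2.15}$$

**Proof.** The assumptions imply that $x$ is bounded and that $nax^2\le KL$. Let $E_C$ be the event

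$$\sup_{C'\in\mathcal C}\big|\xi_n(C\cap C')-xnP(C\cap C')\big|\le(L^{-1/4}+a^{1/2})(naL)^{1/2}.$$

Under the law with density $\Lambda_C$, the mean of $\xi_n(C\cap C')$ differs from $xnP(C\cap C')$ by at most $K|x|na^2\le Ka(naL)^{1/2}$. So (F2) gives $E\Lambda_C1_{E_C}\to1$ uniformly, and $EY\to1$ for any choice of $\mu$.

Put $q=P(C\cap C')/a$. By (2.13),

$$E\Lambda_C\Lambda_{C'}\le e^{KLq}.\tag{2.16}$$

For a second bound, write

$$\Lambda_{C'}=(1+x)^{nP_n(C\cap C')}\cdot(1+x)^{nP_n(C'\setminus C)}(1+xP(C'))^{-n}.$$

On $E_C\cap\{\Lambda_C>0\}$ the first factor is at most $\exp(naq(1+x)\log(1+x)+o(L))$; when $x=-1$ it equals 1. Under the law with density $\Lambda_C$, the mean of the remaining product is

$$\left(1+\frac{xP(C'\setminus C)}{1+xP(C)}\right)^n(1+xP(C'))^{-n}=\exp\big(-xnaq+O(nx^2a^2)\big).$$

Consequently

$$E\Lambda_C1_{E_C}\Lambda_{C'}\le\exp(\lambda_0Lq+o(L)).\tag{2.17}$$

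Choose $0<\varepsilon<\min(\frac1{10},\lambda_0)$ such that $(1+\varepsilon)^5\lambda_0+3\varepsilon<\lambda$, and put

$$H=\min\big(\lambda_0L,\ (1+\varepsilon)^{-5}\log N(b)\big).$$

If $H<\varepsilon L$, let $\mu$ be concentrated on one set of probability $a$. Then $\log N(b)\le2\varepsilon L$, and (2.17) gives (2.15).

If $H\ge\varepsilon L$, then $N(a/H^2)\ge L^{-5k}N(b)$ by (2.1). So Inequality 2.2 applies for large $L$, and we take its measure $\mu$. Using (2.16) where $q\le H^{-3/2}$, and (2.17) and (2.7) elsewhere, we get

$$EY^2\le1+o(1)+e^{o(L)-\delta H}e^{(1+\varepsilon)(\lambda_0L-H)}\le2e^{(1+\varepsilon)(\lambda_0L-H)}.$$

The last expression equals 2 if $H=\lambda_0L$. Otherwise $\log N(b)=(1+\varepsilon)^5H$, and it is at most $2e^{\lambda L}/N(b)$. $\square$

## 3. Proofs of the main results

**Proof of Theorems 1.1 and 1.2.** We treat both theorems together and write $\kappa$ for $\kappa_L$. Put $\kappa^*=\kappa+1$ if $L=\log\log$, and $\kappa^*=\kappa$ if $L$ is admissible. In both cases $|L_i-L_j|\le K|i-j|$.

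*Upper bound.* We may assume that $\kappa<\infty$. We show that almost surely

$$\limsup_{n\to\infty}\ \sup_{a_n\le P(C)\le L(n)^2/n}T_n(C)/L(n)\le\kappa,\tag{3.1}$$

$$\limsup_{n\to\infty}\ \sup_{P(C)\ge a_n}T_n(C)/L(n)\le\kappa^*.\tag{3.2}$$

Apply Inequality 2.1 with $r=2^i$, $a=2^{-j}$, $L=L_i$, and with $c/2$ in place of $c$. By (2.1), the resulting bound is at most $KN_{j-j_0}e^{-\lambda L_i}$, where $j_0$ is fixed and $2^{j_0}\ge d+2$.

For (3.1), only $0\le i-j\le K\log L_i$ is relevant when $i$ is large. Each $j$ then occurs for $O(\log L_j)$ values of $i$. Thus the bounds are summable whenever $\lambda>\kappa$.

For (3.2), we must sum over $j\le i$. If $L=\log\log$ and $\lambda>1$, then $\sum_{i\ge j}e^{-\lambda L_i}=O(j^{1-\lambda})$. If $L$ is admissible, this sum is $O(e^{-\lambda'L_j})$ for every $0<\lambda'<\lambda$. In either case the bounds are summable whenever $\lambda>\kappa^*$. The Borel–Cantelli lemma gives (3.1) and (3.2).

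Write $t=nP(C)/L(n)$ and $y=P_n(C)/P(C)$. The ratio in (1.1) equals $t^\nu|y-1|$, and $T_n(C)/L(n)=th(y)$. Since $h(1-x)\ge h(1+x)$ on $[0,1]$, the inequality $th(y)\le\lambda$ implies

$$t^\nu|y-1|\le t^\nu(\beta_{t/\lambda}-1).$$

The function $x^2/h(1+x)$ increases on $(0,\infty)$ and tends to 2 at the origin. Hence the right-hand side decreases in $t$, and it tends to $(2\lambda)^{1/2}1_{\{1/2\}}(\nu)$ as $t\to\infty$. Using (3.1) for $c\le t\le L(n)$ and (3.2) for $t>L(n)$, we obtain

$$\limsup_{n\to\infty}Z_n\le\max\left(c^\nu(\beta_{c/\kappa}-1),\ (2\kappa^*)^{1/2}1_{\{1/2\}}(\nu)\right)\quad\text{a.s.}$$

When $\kappa^*=\kappa$, the same monotonicity shows that the first term is the maximum. This proves the upper bounds in (1.5) and (1.7).

*Lower bound.* We may assume that $\kappa>0$. For each $\lambda\in(0,\kappa)$ there is a set $\mathcal J_\lambda$ of integers such that

$$\sum_{j\in\mathcal J_\lambda}\min(1,N_je^{-\lambda L_j})=\infty,\qquad j'-j\ge\tfrac12L_{j'}^{1/2}\quad\text{for }j<j'\text{ in }\mathcal J_\lambda.\tag{3.3}$$

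To find it, divide the large integers into consecutive blocks, a block starting at $j$ having length $\lceil L_j^{1/2}\rceil$. In each block select an index that maximizes $N_je^{-\lambda L_j}$. The selected terms have infinite sum, because the series in (1.6) diverges for some $\lambda'>\lambda$. Now keep either the even or the odd blocks.

Next we record a second moment argument of the type used by Kochen and Stone (1964). Take a sequence of parameters as in Inequality 2.3, indexed by $\alpha$, and put

$$p_\alpha=\tfrac12\min\big(1,N(b_\alpha)e^{-\lambda L_\alpha}\big).$$

Suppose that $\sum p_\alpha=\infty$. Suppose also that

$$LL'\,\frac{\min(n,n')}{\max(n,n')}\,\frac{\min(a,a')}{\max(a,a')}\to0\tag{3.4}$$

for distinct members of the sequence, as both indices tend to infinity. By (2.13) and $nax^2\le KL$, we have $EY_\alpha Y_{\alpha'}\le1+o(1)$ for $\alpha\ne\alpha'$. By (2.15), $EY_\alpha^2\le1/p_\alpha$.

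Sum over $\alpha_0\le\alpha\le\alpha_1$, and write $\Sigma=\sum p_\alpha$. The Cauchy–Schwarz inequality gives

$$\Pr\Big(\sum p_\alpha Y_\alpha>0\Big)\ge\frac{(1-o(1))\Sigma^2}{\Sigma+(1+o(1))\Sigma^2},$$

where $o(1)$ refers to $\alpha_0\to\infty$. Let $\alpha_1\to\infty$ and then $\alpha_0\to\infty$. It follows that almost surely $Y_\alpha>0$ infinitely often. For each such $\alpha$, some $C$ with $a\le P(C)\le2a$ satisfies (2.14) and $\Lambda_C>0$.

We apply this twice. First, let $\beta\ge0$ and $ch(\beta)<\lambda_0<\lambda<\kappa$. For $j\in\mathcal J_\lambda$ take

$$L=L_j,\qquad b=2^{-j},\qquad n=\lfloor2^jL_j^{-3}\rfloor,\qquad a=a_n,\qquad x=\beta-1.$$

Then $L(n)\sim L_j$ and $a/b\sim cL_j^4$, so Inequality 2.3 applies with $c/2$ in place of $c$. Both $\sum p_\alpha=\infty$ and (3.4) follow from (3.3). Thus, almost surely, for infinitely many $n$ there is $C\in\mathcal C$ with

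$$P(C)\ge a_n,\qquad P_n(C)/P(C)=\beta+o(1).\tag{3.5}$$

If $\beta=0$, then $\Lambda_C>0$ even forces $P_n(C)=0$. Letting $\beta\uparrow\beta_{c/\kappa}$ in (3.5) gives

$$\limsup_{n\to\infty}Z_n\ge c^\nu(\beta_{c/\kappa}-1)\quad\text{a.s.}$$

This completes the proof of (1.7), and that of (1.5) unless $\nu=\frac12$ and $\kappa<\infty$.

For the remaining case, let $L=\log\log$ and $0<\lambda_0<\lambda<\kappa+1$. Choose $\lambda'$ with $\max(0,\lambda-1)<\lambda'<\kappa$. For $j\in\mathcal J_{\lambda'}$ and each multiple $i$ of $\lceil\log j\rceil$ in $[2j,3j]$, take

$$L=L_j,\qquad b=2^{-j},\qquad n=2^i,\qquad a=L_j^42^{-j},\qquad x=\Big(\frac{2\lambda_0L_j}{na}\Big)^{1/2}.$$

Inequality 2.3 applies because $h(1+x)\le x^2/2$. For large $j$ there are at least $j/(2\log j)$ values of $i$, and

$$\frac j{2\log j}\min(1,N_je^{-\lambda L_j})\ge\min(1,N_je^{-\lambda'L_j}).$$

Hence $\sum p_\alpha=\infty$. Condition (3.4) follows from (3.3) for different $j$, and from the spacing of the $i$ for equal $j$. Eventually $a\ge a_n$, and $L(n)\sim L_j$. So (2.14) gives $\limsup_nZ_n\ge(2\lambda_0)^{1/2}$ a.s. Letting $\lambda_0\uparrow\kappa+1$ proves (1.5).

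It remains to check (1.8). If the index (1.4) is infinite, then $\log N_j/\log j$ is unbounded. Thus the numbers $L_j$ defined by (1.8) are nondecreasing, and $L_j/\log j\to\infty$. Moreover, $L_j\ge\log N_j$, with equality infinitely often. The series in (1.6) therefore converges exactly when $\lambda>1$.

If the maximum defining $L_{j+1}$ is attained at $j+1$, then $L_{j+1}\le L_j+k\log2$ by (2.1). Otherwise $L_{j+1}-L_j\le L_j/(j\log j)\le K$, since $N_i\le2^{ik}$. Hence $L$ is admissible. $\square$

**Proofs of the corollaries.** Corollary 1.1 follows from (3.1), (3.2) and (3.5), on letting $\beta$ approach either endpoint of $\{y\ge0:ch(y)<\kappa_L\}$.

For Corollary 1.2, an empty set has $T_n(C)=nP(C)$. So (3.1) and (3.2), with $c$ arbitrarily small, give the upper bound. The case $\beta=0$ of (3.5), for every $c<\kappa_L$, gives the lower bound.

For Corollary 1.3, let $U\le\frac12$ be the smaller of the two probabilities cut off by the hyperplane through $X_1,\dots,X_d$, and put $N^*(a)=a^{-d}\Pr(U\le a)$. In Lemma 2.1 we have $w_0=(d+1)^dN^*((d+1)a)$. By (2.3), $\Pr(W<a)\le\int P(B)^k\,dw$. Together with (2.4), this gives

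$$K^{-1}N(a)\le N^*((d+1)a)\le KN((d+2)a),\qquad a\le a_0.$$

Furthermore, $\Phi(n)=\binom ndE\big[(1-U)^{n-d}+U^{n-d}\big]$. For large $n$ it follows that

$$K^{-1}N^*(1/n)\le\Phi(n)\le K\sum_{i\ge0}2^{id}\exp(-2^{i-2})N^*(2^i/n).$$

Since $L_j$ is nondecreasing with bounded increments, the series in (1.6) formed with $N_j$, with $N^*(2^{-j})$ and with $\Phi(2^j)$ converge for the same values of $\lambda$. $\square$
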